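# The Price of Dual Adaptivity: Tight Bounds against a Restarting Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Dual adaptive algorithms for online convex optimization know neither when the environment changes nor whether the current losses are convex, exp-concave or strongly convex. Summed over the segments of a changing environment, their guarantees exceed by a factor of $O(\log T)$ that of an oracle which is told both and restarts a tuned algorithm at every change. We determine how far this factor can be reduced. With one gradient per round, its optimal value is $\Theta(\log T/\log\log T)$. The lower bound holds for randomized algorithms, in one dimension, and with only two changes. It is caused by the combination of the two adaptivities, since the factor becomes constant once either the change points or the curvature is revealed. We also show that $O(\log T)$ first-order queries per round reduce the factor to an absolute constant with nothing revealed. Thus, restricting an ensemble to one gradient per round, which preserves the known adaptive regret bounds, has a provable cost.

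**Keywords:** Online Convex Optimization, Adaptive Regret, Switching Regret, Universal Algorithms, Lower Bounds

## 1. Introduction

In online convex optimization (OCO), a learner picks a point $w_t$ from a convex set $\Omega\subseteq\mathbb R^d$ in each of $T$ rounds and then pays $f_t(w_t)$ for a convex function $f_t$ (Zinkevich, 2003). Its regret on an interval $I\subseteq[T]$ is
$$
\operatorname{Regret}(I)=\sum_{t\in I}f_t(w_t)-\min_{w\in\Omega}\sum_{t\in I}f_t(w).
$$
An algorithm started at the beginning of $I$ and tuned to the losses attains $O(\sqrt{|I|})$, $O(\frac d\alpha\log|I|)$ or $O(\frac1\lambda\log|I|)$ when they are convex, $\alpha$-exp-concave or $\lambda$-strongly convex, respectively (Zinkevich, 2003; Hazan et al., 2007). We write $\mathcal R(I)$ for the best of these rates that applies to $I$.

Zhang et al. (2025) design *dual adaptive* algorithms, which are given neither the interval nor the type of its losses. Their bounds for the three types are $O(\sqrt{|I|\log T})$, $O(\frac d\alpha\log|I|\log T)$ and $O(\frac1\lambda\log|I|\log T)$. Their algorithm UMA2 with surrogate losses needs one gradient per round, and their algorithm UMA3 obtains the same rates with $O(\log T)$ gradients. As an illustration, they consider a sequence that passes through three segments of different types.

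The natural competitor on such a sequence is an oracle that knows the segments and their types. For a partition $\mathcal P$ of $[T]$ into intervals, the switching regret of the learner and the guarantee of the oracle are
$$
\operatorname{SW-Regret}(\mathcal P)=\sum_{I\in\mathcal P}\operatorname{Regret}(I),\qquad
\operatorname{Oracle}(\mathcal P)=\sum_{I\in\mathcal P}\mathcal R(I). \tag{1}
$$
We call their worst-case ratio the *price* of an algorithm. The bounds of Zhang et al. (2025) give a price of $O(\log T)$.

It is not evident that any price must be paid, because a learner may offset a loss on one segment against its allowance on another. Indeed, when every segment is measured at the convex rate, Pasteris et al. (2024) remove the logarithmic overhead completely. We ask whether the same is possible under dual adaptivity. The answer depends on the feedback, as the following table shows.

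| Change points | Curvature | Queries per round | Optimal price | Reference |
|---|---|---|---|---|
| known | unknown | $1$ | $O(1)$ | restarting Wang et al. (2019) |
| unknown | revealed after each round | $1$ | $O(1)$ | Corollary 1 |
| unknown | unknown | $1$ | $\Theta(\log T/\log\log T)$ | Theorems 1 and 3 |
| unknown | unknown | $O(\log T)$ | $O(1)$ | Theorem 4 |

**A Tight Lower Bound for One Gradient.** We construct sequences with three strongly convex segments on which the oracle guarantees $O(\log T\log\log T)$, while every one-gradient algorithm suffers $\Omega(\log^2T)$. Hence, in its own feedback model, the $O(\log T)$ price of UMA2 can be improved by at most a $\log\log T$ factor. We show that this improvement is attainable. The lower bound survives even if the learner may view the whole loss function in $T^{0.99}$ rounds of its choice.

**A Constant Price with More Queries.** We give a deterministic algorithm with $\operatorname{SW-Regret}(\mathcal P)=O(\operatorname{Oracle}(\mathcal P))$ for all partitions simultaneously. It evaluates values and gradients at $O(\log T)$ points per round and retains the three interval bounds stated above. Its main component is a hierarchy of meta-algorithms whose clocks advance only when the losses are observed to lack curvature. A second lower bound shows that a constant price is impossible, under any feedback, if the oracle may exploit the *average* curvature of a segment.

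**Organization.** Section 2 discusses related work. Section 3 states the lower bounds and Section 4 the upper bounds. Section 5 contains the proofs, and Section 6 concludes.

## 2. Related Work

We review results on static, adaptive and switching regret, and indicate which of their ideas we use.

### 2.1 Static Regret

MetaGrad (van Erven and Koolen, 2016) adapts to unknown exp-concavity by aggregating experts that minimize quadratic surrogate losses. Maler (Wang et al., 2019) adds a surrogate for strong convexity and attains $O(\mathcal R([T]))$ with one gradient per round. Recently, Asgari (2026) and Yang et al. (2026) have obtained universal guarantees without a pool of experts. So unknown curvature alone costs only a constant factor in these rates.

When the curvature varies over time, Bartlett et al. (2008) exploit the cumulative strong convexity, provided that each modulus is revealed. Kamijima and Ito (2024) study curved sequences contaminated by merely convex rounds. Their upper bounds improve when the function types are revealed, but their lower bounds do not separate the two kinds of feedback.

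### 2.2 Adaptive Regret

Guarantees on every interval are known for exp-concave functions (Hazan and Seshadhri, 2009), convex functions (Daniely et al., 2015; Jun et al., 2017) and strongly convex functions (Zhang et al., 2018). Wang et al. (2018) reduce the number of gradients per round to one without weakening the bounds. Zhang et al. (2021, 2025) handle all three types at once. To our knowledge, summing their bounds is the best available guarantee for (1) when the types are unknown and may change.

### 2.3 Switching Regret

For mixable losses with a known parameter, Fixed Share (Herbster and Warmuth, 1998) and its refinements (Koolen and de Rooij, 2013) pay a logarithmic amount per segment. The work closest to our upper bound is the RESET algorithm of Pasteris et al. (2024). It attains $O(\sum_{I\in\mathcal P}\sqrt{|I|})$ by mixing recursively along a fixed binary tree, and does not exploit curvature. We borrow its recursive mixing, but grow the tree from observed mixability gaps, the quantity that drives AdaHedge (de Rooij et al., 2014).

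Our lower bounds use the trade-off between false alarms and detection delay from change-point detection (Lorden, 1971), which Garivier and Moulines (2011) also exploit for bandits. Here we hide a loss of curvature from the gradient oracle, so that the delay costs more than the oracle's allowance for the entire sequence.

## 3. Lower Bounds on the Price of Dual Adaptivity

We first fix the setting and then state the two lower bounds.

### 3.1 Preliminaries

The horizon $T\ge2$ is known, and we make two standard assumptions.

**Assumption 1.** The domain $\Omega\subseteq\mathbb R^d$ is compact and convex, with diameter at most $1$.

**Assumption 2.** Every $f_t$ is convex and differentiable, with $\|\nabla f_t\|\le1$ on $\Omega$.

General bounds $D$ and $G$ reduce to this case by rescaling.

**Definition 1.** A function $f$ is $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex on $\Omega$. It is $\alpha$-exp-concave if $e^{-\alpha f}$ is concave on $\Omega$.

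Both properties are preserved when the modulus is decreased. We use two known facts.

**Lemma 1.** *Let $f$ satisfy Assumptions 1 and 2.*

1. *(Hazan et al., 2007, Lemma 3) If $f$ is $\alpha$-exp-concave, then for all $x,y\in\Omega$,*
$$f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac14\min\{\tfrac14,\alpha\}\langle\nabla f(x),y-x\rangle^2 .$$
2. *(Hazan et al., 2007; Zhang et al., 2018) If $f$ is $\lambda$-strongly convex, then it is $\lambda$-exp-concave.*

Let $\lambda_I$ and $\alpha_I$ be the largest moduli shared by all $f_t$ with $t\in I$. With the convention $1/0=\infty$, define
$$
\kappa_I=\min\Big\{1+\frac1{\lambda_I},\ d\Big(1+\frac1{\alpha_I}\Big)\Big\},\qquad
\mathcal R(I)=\min\big\{\sqrt{|I|},\ \kappa_I\ln(e|I|)\big\}. \tag{2}
$$
Note that $\mathcal R(I)\ge1$. By Lemma 1, every $f_t$ with $t\in I$ is $(1/\kappa_I)$-exp-concave.

**Definition 2.** The *price* of an algorithm is the supremum of $\mathbb E[\operatorname{SW-Regret}(\mathcal P)]/\operatorname{Oracle}(\mathcal P)$ over all loss sequences and partitions fixed in advance.

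A *query* at $x$ returns $f_t(x)$ and $\nabla f_t(x)$. A *one-gradient algorithm* queries only its decision $w_t$. For the lower bound, we also let the learner *inspect* some rounds: after seeing the answer at $w_t$, it may ask for the whole function $f_t$.

### 3.2 A Lower Bound for One-gradient Algorithms

Consider a long stretch of noisy, strongly convex losses whose mean is minimized at $0$. The oracle's allowance is logarithmic, so the learner can rarely afford to leave the neighborhood of $0$. We insert a short block in which the losses are much flatter outside this neighborhood and the noise has a small bias. The flatness is invisible from near $0$, and the bias is too weak to stand out among the many blocks of the stretch. The learner therefore misses the gain available at the far end of the domain.

**Theorem 1.** *There is an absolute constant $n_0$ with the following property. Let $\Omega=[0,1]$, $n_0\le n\le T$ and $K=\lfloor T/n\rfloor$. There is a distribution over sequences of strongly convex losses and partitions $\mathcal P$ such that*
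$$\operatorname{Oracle}(\mathcal P)\le20K\ln n\,\ln\ln n$$
*always holds, while every randomized one-gradient algorithm that inspects at most $K$ rounds has*
$$\mathbb E[\operatorname{SW-Regret}(\mathcal P)]\ge K\ln^2n/500 .$$
*In particular, taking $n=T$, every one-gradient algorithm has price $\Omega(\log T/\log\log T)$, already on partitions with at most three segments.*

**Remark 1.** Take $n=\lfloor T^\gamma\rfloor$ for a constant $\gamma\in(0,1)$. Then the price remains $\Omega(\log T/\log\log T)$ even if we allow $T^{1-\gamma}$ inspections and an additive $T^{1-\gamma}$ in the regret. Taking $n$ to be a large constant shows that a bounded price requires extra information in a constant fraction of the rounds.

**Remark 2.** For $n=T$, the short block has length $m=\Theta(\log^3T)$ and the other segments are $\frac12$-strongly convex. If the block is treated as merely convex, the oracle guarantees $O(\sqrt m)$ in total, whereas the learner suffers $\Omega(\sqrt{m\log T})$. So the factor $\sqrt{\log T}$ that RESET removes for convex functions returns as soon as one strongly convex type, even with a known modulus, must also be accommodated.

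### 3.3 A Lower Bound for Average Curvature

Let $\lambda_t$ be the modulus of strong convexity of $f_t$. For $I=[p,q]$, define
$$\bar\lambda_I=\min_{t\in I}\frac{\lambda_p+\dots+\lambda_t}{t-p+1}.$$
Online gradient descent (OGD) with step sizes $1/(\lambda_p+\dots+\lambda_t)$ has regret $O(\ln(e|I|)/\bar\lambda_I)$ on $I$ (Bartlett et al., 2008). A restarting oracle could therefore use $\bar\lambda_I$ in place of $\lambda_I$. No amount of feedback suffices to match it.

**Theorem 2.** *Replace $\lambda_I$ by $\bar\lambda_I$ in (2). Then the conclusions of Theorem 1 hold for all randomized algorithms, including those that see every $f_t$ in full and know $\lambda_1,\dots,\lambda_T$ in advance.*

## 4. Universal Algorithms with the Optimal Price

We return to the benchmark (2). We first match Theorem 1 and then show how further queries avoid it.

### 4.1 A One-gradient Algorithm

The first algorithm combines known ingredients. We use the surrogate losses and tilted weights of MetaGrad and Maler with sleeping experts, as Zhang et al. (2021) do, but start experts in every round, as Hazan and Seshadhri (2009) do. We also include an *anchor* $v_t\in\Omega$ whose weight is never updated, an idea from Even-Dar et al. (2008) and Sani et al. (2014). Unless stated otherwise, the anchor is an arbitrary fixed point.

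With $g_t=\nabla f_t(w_t)$, the surrogate losses are
$$
\ell_t^\eta(x)=\eta\langle g_t,x-w_t\rangle+\eta^2\langle g_t,x-w_t\rangle^2,\qquad
\hat\ell_t^\eta(x)=\eta\langle g_t,x-w_t\rangle+\eta^2\|x-w_t\|^2 .
$$

> **Algorithm 1** (horizon $H$)
>
> 1. Set $\mathcal S=\{2^{-k}/5:k=0,\dots,\lceil\log_2H\rceil\}$ and $N=2H|\mathcal S|$.
> 2. For each $p\in[H]$ and $\eta\in\mathcal S$, create two experts with rate $\eta$ that are active from round $p$ onward. One runs online Newton step (ONS) on $\ell_t^\eta$, and the other runs strongly convex OGD on $\hat\ell_t^\eta$. Give each expert $e$ the weight $X_e=1/N$.
> 3. In round $t$, receive $v_t$ and the decisions $x_{t,e}$ of the active experts, and submit
> $$w_t=\frac{v_t+\sum_{e\text{ active}}\eta_eX_ex_{t,e}}{1+\sum_{e\text{ active}}\eta_eX_e}.$$
> 4. Observe $g_t$. Multiply the weight of each active expert by $\exp(-\text{its surrogate loss at }x_{t,e})$, and update the experts.

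**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*
$$\sum_{t=1}^H\big(f_t(w_t)-f_t(v_t)\big)\le1 \tag{3}$$
*and, for every interval $I\subseteq[H]$,*
$$\operatorname{Regret}(I)\le\min\big\{9\sqrt{|I|\ln(eH)},\ 416\,\kappa_I\ln(eH)\big\}. \tag{4}$$
*With $H=T$, its price is $O(\log T/\log\log T)$.*

### 4.2 An Algorithm with a Constant Price

A meta-algorithm with learning rate $2^{-j}$ pays about $2^j$ whenever it is reset. On convex losses, this is affordable once every $4^j$ rounds. On a long curved segment it is not, although a convex segment may begin at any moment. We resolve the conflict by letting time pass at level $j$ only when the losses visibly fail to be exp-concave at the corresponding rate.

**Experts.** Let $J=\lceil\log_4T\rceil$. For each *scale* $i=0,\dots,J$, we run two experts throughout the game:

- $E_i$ is OGD with the constant step size $2^{-i}$.
- $\widehat E_i$ is Algorithm 1 with $H=4^i$, restarted every $4^i$ rounds.

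Each expert $a$ uses the gradient at its own decision $x_{t,a}$. We denote its scale by $i(a)$.

**Mixers.** Mixer $j\ge0$ keeps a distribution $p_j$ over a set of *options*: the experts of scale at least $j$, and one further option $\bot$. The decision $x_{t,\bot}$ of this option is the output $y_{t,j-1}$ of mixer $j-1$, where $y_{t,-1}$ is the decision of $E_0$. Mixer $j$ outputs
$$y_{t,j}=\sum_ap_j(a)\,x_{t,a}. \tag{5}$$
After the round, it computes its mixability gap and then updates its weights:
$$
\delta_{t,j}=f_t(y_{t,j})+2^j\ln\sum_ap_j(a)e^{-2^{-j}f_t(x_{t,a})},\qquad
p_j(a)\leftarrow\frac{p_j(a)e^{-2^{-j}f_t(x_{t,a})}}{\sum_{a'}p_j(a')e^{-2^{-j}f_t(x_{t,a'})}}. \tag{6}
$$
Round $t$ is *$j$-flagged* if $\delta_{t,j'}>0$ for some running mixer $j'\ge j$.

The prior and the sharing rate of an expert $a$ are
$$\pi_j(a)=\tfrac18\,2^{-(i(a)-j)},\qquad\sigma_j(a)=\tfrac12\,4^{-(i(a)-j)}.$$
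The option $\bot$ receives the remaining prior mass, which is at least $\frac12$, and has $\sigma_j(\bot)=1$. The sharing step is
$$p_j(a)\leftarrow(1-\sigma_j(a))\,p_j(a)+\pi_j(a)\sum_{a'}\sigma_j(a')\,p_j(a'). \tag{7}$$

**Overall Procedure.** Resets and sharing steps are scheduled by the following recursion, which is cut off after round $T$.

> **Algorithm 2**
>
> For $s=1,2,\dots$, call $\texttt{Epoch}(s)$. This call is *stage* $s$, and mixers $0,\dots,s-1$ run during it.
>
> $\texttt{Epoch}(j+1)$, for $j\ge0$:
> 1. Reset $p_j=\pi_j$.
> 2. Call $\texttt{Epoch}(j)$, and then apply (7) to $p_j$.
> 3. Repeat Step 2 until four of these calls have contained a $j$-flagged round.
>
> $\texttt{Epoch}(0)$ plays one round $t$:
> 1. Collect the decisions of the experts, and compute $y_{t,0},\dots,y_{t,s-1}$ by (5).
> 2. Pass the anchor $v_t=y_{t,s-1}$ to a single global copy of Algorithm 1 with $H=T$, and submit its decision $w_t$.
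> 3. Query $f_t$ at all these points. Apply (6), and update the experts and the global copy.

**Theorem 4.** *Under Assumptions 1 and 2, Algorithm 2 makes at most $3\lceil\log_4T\rceil+3$ queries per round, and for every partition $\mathcal P$,*
$$\operatorname{SW-Regret}(\mathcal P)\le3000\sum_{I\in\mathcal P}\min\big\{\sqrt{|I|},\ \kappa_I\ln(e|I|)\big\}.$$
*It also satisfies (4) with $H=T$ on every interval.*

**Remark 3.** On the three-segment example of Zhang et al. (2025), with $\alpha,\lambda\le1$, the total regret is $O(\sqrt{|I_1|}+\frac d\alpha\log|I_2|+\frac1\lambda\log|I_3|)$. Theorem 4 also contains the rate $O(\sum_I\sqrt{|I|})$ of RESET. We have not optimized the constant.

**Remark 4.** Algorithm 2 queries as many points as UMA3 up to a constant factor, but it also uses function values and maintains $O(T\log T)$ sub-experts. For a cheaper variant, use UMA2 inside each $\widehat E_i$ and submit $v_t$ directly. This needs $O(\log^3T)$ sub-experts. By Lemma 3 below and Theorem 2 of Zhang et al. (2025), its switching regret is $O(\sum_I\min\{\sqrt{|I|},\kappa_I\ln^2(e|I|)\})$, which is still free of $T$.

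### 4.3 One Gradient with Revealed Moduli

The extra queries can be replaced by knowledge of the curvature.

**Corollary 1.** *Suppose that the moduli of strong convexity and exp-concavity of $f_t$ are revealed after round $t$. Then a deterministic one-gradient algorithm has price $O(1)$.*

## 5. Analysis

We prove the results in the order in which they were stated.

### 5.1 Proof of Theorems 1 and 2

Set $L=\ln n$, $\lambda=1/L$, $m=\lfloor L^3/32\rfloor$ and $M=\lfloor n/(2m)\rfloor$. We take $n_0$ large, so that in particular $\lambda\le\frac14$. Define
$$
h(w)=\frac{w^2}4,\qquad
\tilde h(w)=\begin{cases}w^2/4,&0\le w\le\lambda,\\[2pt] \frac{\lambda^2}4+\frac\lambda2(w-\lambda)+\frac\lambda2(w-\lambda)^2,&\lambda<w\le1.\end{cases}
$$
The function $h$ is $\frac12$-strongly convex. The function $\tilde h$ is differentiable and $\lambda$-strongly convex, with $0\le\tilde h'\le\frac32\lambda$.

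Divide the first $Kn$ rounds into $K$ *chunks* of length $n$, generated independently as follows. Number the rounds of a chunk from $1$ to $n$, and consider the blocks
$$B_b=\{(2b-1)m+1,\dots,2bm\},\qquad b\in[M].$$
One block, chosen uniformly, is *special*. Draw independent signs $\xi_t\in\{\pm1\}$, with mean $4\lambda$ in the special block and mean $0$ elsewhere, and let
$$f_t(w)=h_t(w)-\xi_tw/2 .$$

- For Theorem 1, $h_t=\tilde h$ in the special block and $h_t=h$ elsewhere.
- For Theorem 2, $h_t=\tilde h$ in all of $B_1,\dots,B_M$ and $h_t=h$ elsewhere. The sequence of moduli is then deterministic.

In the last $T-Kn$ rounds, let $f_t=h$. In all cases $|f_t'|\le1$.

The partition $\mathcal P$ splits each chunk into the special block, the part before it and the part after it. The leftover rounds form one more segment, and empty segments are omitted.

We first bound the oracle's guarantee. A special block has $\mathcal R(I)\le(1+L)\ln(em)\le3(1+L)\ln L$. Every other segment has length at most $n$. In the first construction it has $\lambda_I=\frac12$. In the second it has $\bar\lambda_I\ge\frac14$, because at least half of the rounds in each of its prefixes use $h$. In either case $\mathcal R(I)\le5(1+L)$. There are at most $2K+1\le3K$ such segments, so for large $n$,
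$$\operatorname{Oracle}(\mathcal P)\le K(1+L)(15+3\ln L)\le20KL\ln L .$$

Next we bound the regret. Use the comparator $u_t=1$ in special blocks and $u_t=0$ elsewhere. Let $\bar f_t$ be the mean of $f_t$ given the positions of the special blocks. Define the *charge*
$$c_t=\bar f_t(w_t)-\bar f_t(u_t)+\mathbf 1\{\text{round }t\text{ is inspected}\}.$$
For Theorem 2, the learner sees every function for free, and no round counts as inspected.

Outside the special blocks, $\bar f_t$ equals $h$ or $\tilde h$. Inside them, $\bar f_t'=\tilde h'-2\lambda\le-\lambda/2$. Hence $c_t\ge0$ always, and
$$
\begin{aligned}
c_t&\ge\lambda^2/4&&\text{outside special blocks, if }w_t\ge\lambda\text{ or round }t\text{ is inspected},\\
c_t&\ge\lambda/3&&\text{inside special blocks, if }w_t<\lambda .
\end{aligned}\tag{8}
$$

**Lemma 2.** *Let $n\ge n_0$. In either construction, every deterministic learner has expected total charge at least $L^2/400$ on a chunk, however many rounds it inspects.*

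Condition on the learner's random seed and on the earlier chunks, and apply Lemma 2 to each chunk. This gives $\mathbb E\sum_tc_t\ge KL^2/400$. Given the positions of the special blocks, $\xi_t$ is independent of $w_t$. Since at most $K$ rounds are inspected, for large $n$ we obtain
$$
\mathbb E[\operatorname{SW-Regret}(\mathcal P)]\ge\mathbb E\sum_t\big(f_t(w_t)-f_t(u_t)\big)\ge\frac{KL^2}{400}-K\ge\frac{KL^2}{500}.
$$
Some fixed sequence and partition in the support have at least this expected regret. The price is therefore at least $L/(10^4\ln L)$. ∎

### 5.2 Proof of Lemma 2

Let $\mathbb P_b$ describe the game on a chunk whose special block is $B_b$, and let $\mathbb P_0$ describe the same construction with no special block. Let $A_b$ be the event that, in some round of $B_b$, the learner plays $w_t\ge\lambda$ or inspects.

The set of sign vectors that produce $A_b$ is the same in game $b$ as in game $0$. In the second construction, this holds because the same signs give the same functions. In the first, the two games have the same functions before $B_b$. Within $B_b$, they return the same values and gradients until $A_b$ first occurs, because $h=\tilde h$ on $[0,\lambda]$.

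The density of the signs under $\mathbb P_b$ with respect to $\mathbb P_0$ is $Z_b=\prod_{t\in B_b}(1+4\lambda\xi_t)$, and
$$\mathbb E_0Z_b^2=(1+16\lambda^2)^m\le e^{L/2}=\sqrt n .$$
By the Cauchy–Schwarz inequality,
$$\mathbb P_b(A_b)=\mathbb E_0[Z_b\mathbf 1_{A_b}]\le\big(\sqrt n\,\mathbb P_0(A_b)\big)^{1/2}. \tag{9}$$

Call $b$ *alert* if $\mathbb P_0(A_b)>1/(4\sqrt n)$, and let $k=\lceil3\sqrt n\,mL\rceil$. The expected charge under $\mathbb P_b$ is at least $m\lambda/6$ in each of the following cases.

- Suppose $b$ is not alert. Then (9) gives $\mathbb P_b(A_b)\le\frac12$. When $A_b$ fails, (8) shows that the charge in $B_b$ is at least $m\lambda/3$.
- Suppose at least $k$ indices $b'<b$ are alert. The two games agree before $B_b$, so $\mathbb P_b(A_{b'})=\mathbb P_0(A_{b'})$. By (8), these blocks contribute at least $k\cdot\frac1{4\sqrt n}\cdot\frac{\lambda^2}4\ge m\lambda/6$ in expectation.

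Only the first $k$ alert indices can fall under neither case. Since $k=O(\sqrt n\,L^4)$ and $M=\Theta(n/L^3)$, we have $k\le M/2$ for large $n$. Averaging over $b$ gives an expected charge of at least $m\lambda/12$, which is at least $L^2/400$ for large $n$. ∎

### 5.3 Proof of Theorem 3

Let $\Lambda=\ln(eH)$. For an active expert, set $z_e=\eta_e\langle g_t,w_t-x_{t,e}\rangle\in[-\frac15,\frac15]$. Under either surrogate, its weight is multiplied by at most $\exp(z_e-z_e^2)\le1+z_e$. The definition of $w_t$ gives
$$\sum_{e\text{ active}}X_ez_e=-\langle g_t,w_t-v_t\rangle .$$
The weights of all $N$ experts initially sum to $1$. Hence, after every round $q$,
$$\sum_eX_e+\sum_{t=1}^q\langle g_t,w_t-v_t\rangle\le1 .$$
By convexity, this proves (3). It also gives $X_e\le1+H$. Since $N\le2H^2$, the cumulative surrogate loss of every expert is always at least $-\ln(N(1+H))\ge-3\Lambda$.

We now use Theorems 1 and 2 of Hazan et al. (2007). For $n$ losses with gradient bound $G$ on a domain of diameter $D$:

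- OGD has regret at most $\frac{G^2}{2\mu}\ln(en)$ if the losses are $\mu$-strongly convex.
- ONS has regret at most $5(\frac1\alpha+GD)\,d\ln n$ if they are $\alpha$-exp-concave and $n>4$.

Both surrogates have gradient norm at most $2\eta\le1$. The loss $\hat\ell_t^\eta$ is $2\eta^2$-strongly convex. The loss $\ell_t^\eta$ is $1$-exp-concave, because $(1+2z)^2\le2$ for $|z|\le\frac15$. So the two kinds of experts have regret at most $\Lambda$ and $10d\Lambda$, respectively, the case $n\le4$ being trivial for ONS.

Fix $I=[p,q]$ and $u\in\Omega$, and let $r_t=\langle g_t,w_t-u\rangle$. The experts started in round $p$ give, for every $\eta\in\mathcal S$,
$$
\eta\sum_{t\in I}r_t-\eta^2\sum_{t\in I}\|w_t-u\|^2\le4\Lambda,\qquad
\eta\sum_{t\in I}r_t-\eta^2\sum_{t\in I}r_t^2\le13d\Lambda .
$$
It follows that, for every $\eta\in(0,\frac15]$,
$$
\sum_{t\in I}r_t\le\frac{8\Lambda}\eta+\eta\sum_{t\in I}\|w_t-u\|^2,\qquad
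\sum_{t\in I}r_t\le\frac{26d\Lambda}\eta+\eta\sum_{t\in I}r_t^2 . \tag{10}
$$
Indeed, either $\mathcal S$ contains a point of $[\eta/2,\eta]$, or $\eta<1/(5H)$ and (10) follows from $\sum_{t\in I}r_t\le H$.

We apply (10) in three ways.

- If $\lambda_I>0$, take $1/\eta=5(1+1/\lambda_I)$ in the first inequality. Strong convexity cancels the quadratic term, so $\operatorname{Regret}(I)\le40(1+1/\lambda_I)\Lambda$.
- If $\alpha_I>0$, take $1/\eta=16(1+1/\alpha_I)$ in the second. Lemma 1 cancels the quadratic term, so $\operatorname{Regret}(I)\le416d(1+1/\alpha_I)\Lambda$.
- If $|I|\ge25\Lambda$, take $\eta=\sqrt{\Lambda/|I|}$ in the first to get $\operatorname{Regret}(I)\le9\sqrt{|I|\Lambda}$. Otherwise, $\operatorname{Regret}(I)\le|I|\le5\sqrt{|I|\Lambda}$.

This proves (4).

Finally, let $H=T$. If $|I|\le\sqrt\Lambda$, then $\operatorname{Regret}(I)\le|I|\le\sqrt\Lambda\,\mathcal R(I)$. Otherwise, (4) gives
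$$\frac{\operatorname{Regret}(I)}{\mathcal R(I)}\le\max\Big\{9\sqrt\Lambda,\ \frac{416\Lambda}{\ln(e\sqrt\Lambda)}\Big\}.$$
Summing over $I\in\mathcal P$ bounds the price. ∎

### 5.4 Proof of Theorem 4

A *$j$-epoch* is the nonempty interval of rounds played during one call of $\texttt{Epoch}(j)$. Its *children* are the $(j-1)$-epochs inside it. It is *complete* if its stopping condition is met by round $T$, and all $0$-epochs are complete.

At most one epoch of each level is incomplete. A complete epoch of positive level has at least four children, all complete. Thus a complete $j$-epoch has at least $4^j$ rounds. In particular, there are at most $J$ stages, and each round needs at most $2(J+1)+J+1$ queries. The bound (4) holds by Theorem 3, applied to the global copy of Algorithm 1.

Fix $\mathcal P$. For each segment $I$, set
$$i_I=\lceil\log_4|I|\rceil,\qquad j_I=\min\{i_I,\lceil\log_2\kappa_I\rceil\}.$$
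Let $a_I$ be whichever of the two experts of scale $i_I$ has the smaller loss on $I$. Write $x_t^*=x_{t,a_I}$ for $t\in I$.

We start with the expert-regret. From any starting point, OGD with step size $\eta$ has regret at most $\frac1{2\eta}+\frac{\eta|I|}2$ on $I$ (Zinkevich, 2003). So $E_{i_I}$ has regret at most $2^{i_I}\le2\sqrt{|I|}$. The interval $I$ meets at most two restart periods of $\widehat E_{i_I}$, and $\kappa$ does not increase on subintervals. By (4), this expert has regret at most $832\kappa_I\ln(4e|I|)\le2000\kappa_I\ln(e|I|)$. Therefore,
$$\sum_{t\in I}f_t(x_t^*)-\min_{w\in\Omega}\sum_{t\in I}f_t(w)\le2000\,\mathcal R(I). \tag{11}$$

The next lemma bounds the meta-regret. It holds whatever decisions in $\Omega$ the experts make.

**Lemma 3.** *Algorithm 2 satisfies*
$$\sum_{t=1}^T\big(f_t(v_t)-f_t(x_t^*)\big)\le244\sum_{I\in\mathcal P}2^{j_I}(i_I-j_I+1).$$

The quantity $2^{j_I}(i_I-j_I+1)$ is at most $2^{i_I}\le2\sqrt{|I|}$. It is also at most $2\kappa_I(i_I+1)\le4\kappa_I\ln(e|I|)$. So it is at most $4\mathcal R(I)$. Adding (3), Lemma 3 and (11) yields
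$$\operatorname{SW-Regret}(\mathcal P)\le1+(976+2000)\operatorname{Oracle}(\mathcal P)\le3000\operatorname{Oracle}(\mathcal P).\qquad∎$$

### 5.5 Proof of Lemma 3

We say that a segment $I$ *covers* a $j$-epoch $V$ if $V\subseteq I$ and $j\le j_I$. Every $0$-epoch is covered, and so is every child of a covered epoch. For $j\ge1$, let $\mathcal V_j$ consist of the uncovered $j$-epochs together with stage $j$, if that stage exists. Let $W=\sum_{I\in\mathcal P}2^{j_I}$. We need three properties of the epochs.

**Lemma 4.**

1. *Every $(j+1)$-epoch $V$ satisfies $\sum_{t\in V}\delta_{t,j}\le2^j/2$.*
2. *Each segment meets at most four members of each $\mathcal V_j$.*
3. $\sum_{j\ge1}2^j|\mathcal V_j|\le144W$.

For a $(j+1)$-epoch $V$, define
$$\Delta(V)=\sum_{t\in V}\big(f_t(y_{t,j})-f_t(x_t^*)\big).$$
The left side of Lemma 3 is the sum of $\Delta$ over the stages.

Fix $V\in\mathcal V_{j+1}$. We compare mixer $j$ with the following path of options $(a_t)_{t\in V}$. On an uncovered child, the path uses $\bot$. On a child covered by $I$, it uses $a_I$, which is an option because $j\le j_I\le i_I$.

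Divide the path into *runs*. Each uncovered child is a run by itself. The children covered by the same segment are consecutive and form one run. A run with option $a$ and $r$ children has *weight* $\pi_j(a)(1-\sigma_j(a))^{r-1}\sigma_j(a)$. Let $\omega$ be the product of the weights of all runs.

Consider the update (6) without normalization, starting from $\pi_j$. The step (7) is linear and preserves the total mass. So the total mass at the end of $V$ is
$$\exp\Big(-2^{-j}\sum_{t\in V}\big(f_t(y_{t,j})-\delta_{t,j}\big)\Big).$$
All terms in (6) and (7) are nonnegative, and the chosen path alone contributes at least $\omega\exp(-2^{-j}\sum_{t\in V}f_t(x_{t,a_t}))$ to this mass. Taking logarithms and using Lemma 4(1), we obtain
$$\Delta(V)\le\sum_{V'\text{ uncovered child of }V}\Delta(V')+\frac{2^j}2+2^j\ln\frac1\omega. \tag{12}$$

A run of $\bot$ has weight at least $\frac12$, so it contributes at most $1$ to $\ln(1/\omega)$. In a run of $r$ children covered by $I$, the first $r-1$ are complete. Hence $(r-1)4^j\le4^{i_I}$, and Bernoulli's inequality gives $(1-\sigma_j(a_I))^{r-1}\ge\frac12$. This run has weight at least $2^{-3(i_I-j)-5}$, so it contributes at most $4(i_I-j+1)$.

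Now sum (12) over all members of all $\mathcal V_{j+1}$. An uncovered epoch that is not a stage has an uncovered parent, so its $\Delta$ appears once on each side and cancels. By Lemma 4(2), a segment $I$ gives rise to at most four runs for each $j\le j_I$, and it gives rise to none for $j>j_I$. Therefore,
$$
\sum_{t=1}^T\big(f_t(v_t)-f_t(x_t^*)\big)\le\frac54\sum_{j\ge1}2^j|\mathcal V_j|+16\sum_{I\in\mathcal P}\sum_{j=0}^{j_I}2^j(i_I-j+1).
$$
By Lemma 4(3), the first term is at most $180W$. For the second,
$$\sum_{j=0}^{j_I}2^j(i_I-j+1)\le2^{j_I}\sum_{l\ge0}2^{-l}(i_I-j_I+1+l)\le4\cdot2^{j_I}(i_I-j_I+1).$$
The lemma follows from $180+64=244$. ∎

### 5.6 Proof of Lemma 4

*Part 1.* We show by induction that a $j$-epoch contains at most $4^j$ rounds that are $j$-flagged. This is clear for $j=0$. A $(j+1)$-epoch has at most four children that contain $j$-flagged rounds, so it has at most $4^{j+1}$ such rounds. Every $(j+1)$-flagged round is $j$-flagged, which completes the induction.

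The values of $f_t$ lie in an interval of length $1$. By convexity and Hoeffding's lemma, $\delta_{t,j}\le2^{-j}/8$. Moreover, $\delta_{t,j}\le0$ unless round $t$ is $j$-flagged. So the sum over a $(j+1)$-epoch is at most $4^{j+1}\cdot2^{-j}/8=2^j/2$.

*Part 2.* We first show that
$$\text{a complete uncovered epoch is not contained in any segment.} \tag{13}$$
Suppose that such a $j$-epoch lies in $I$. As it is uncovered, $j>j_I$. As it is complete, it has at least $4^j$ rounds and contains a $(j-1)$-flagged round.

If $j_I=i_I$, the epoch is longer than $I$, which is impossible. Otherwise $2^{j_I}\ge\kappa_I$, so every $f_t$ with $t\in I$ is $2^{-j'}$-exp-concave for all $j'\ge j_I$. Jensen's inequality then gives $\delta_{t,j'}\le0$ for all running mixers $j'\ge j_I$. Since $j-1\ge j_I$, the segment has no $(j-1)$-flagged round, a contradiction. This proves (13).

The $j$-epochs are disjoint intervals, so at most two of them meet $I$ without being contained in it. By (13), a member of $\mathcal V_j$ contained in $I$ is either stage $j$ or the incomplete $j$-epoch. This gives at most four in total.

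*Part 3.* Let $n_j$ be the number of complete uncovered $j$-epochs, which is zero for $j=0$. Consider such an epoch with $j\ge1$.

- If it has a covered child, then it meets a segment $I$ with $j_I\ge j-1$, and by (13) it is not contained in $I$. Each segment accounts for at most two such epochs.
- Otherwise, it has at least four complete uncovered children.

Hence
$$n_j\le2\,\big|\{I\in\mathcal P:j_I\ge j-1\}\big|+\frac{n_{j-1}}4 .$$
Let $Y=\sum_{j\ge1}2^jn_j$, a finite sum. Multiplying by $2^j$ and summing gives $Y\le8W+Y/2$, so $Y\le16W$.

It remains to count the stages and the incomplete epochs. Let $s$ be the last stage. We claim that $2^{s-1}\le16W$, which is trivial if $s=1$. If $s\ge2$, stage $s-1$ is complete. If it is covered, then $2^{s-1}\le W$, and if not, then $2^{s-1}\le Y$. This proves the claim.

Each level $j\le s$ has one stage and at most one incomplete epoch. Therefore,
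$$\sum_{j\ge1}2^j|\mathcal V_j|\le Y+2\sum_{j=1}^s2^j\le16W+8\cdot2^{s-1}\le144W.\qquad∎$$

### 5.7 Proof of Corollary 1

Let $\lambda_t$ and $\alpha_t$ be the revealed moduli. Set $\mu_t=\min\{\lambda_t,1\}$, $\nu_t=\min\{\alpha_t,\frac14\}$ and
$$\phi_t(w)=\langle g_t,w-w_t\rangle+\frac{\mu_t}4\|w-w_t\|^2+\frac{\nu_t}8\langle g_t,w-w_t\rangle^2 .$$
Averaging the lower bounds from strong convexity and Lemma 1(1) gives
$$f_t(w_t)-f_t(w)\le\phi_t(w_t)-\phi_t(w).$$

On $\Omega$, we have $\|\nabla\phi_t\|\le2$ and
$$\nabla^2\phi_t=\frac{\mu_t}2\mathrm{Id}+\frac{\nu_t}4g_tg_t^\top,\qquad\nabla\phi_t\nabla\phi_t^\top\preceq\frac{\mu_t}2\mathrm{Id}+3g_tg_t^\top .$$
Thus $\nabla^2\phi_t\succeq\frac{\nu_t}{12}\nabla\phi_t\nabla\phi_t^\top$. So $\phi_t/2$ satisfies Assumption 2, is $\frac{\mu_t}4$-strongly convex, and is $\frac{\nu_t}6$-exp-concave. On any interval $I$, the parameter $\kappa$ of these functions is therefore at most $25\kappa_I$.

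Run Algorithm 2 on the losses $\phi_t/2$. All its queries can be answered from $g_t$, $\lambda_t$ and $\alpha_t$. Theorem 4 holds for every realized sequence, so the switching regret on the original losses is at most $2\cdot25\cdot3000\cdot\operatorname{Oracle}(\mathcal P)$. ∎

## 6. Conclusion and Future Work

We have measured dual adaptive algorithms against an oracle that knows both the change points and the curvature. With one gradient per round, each kind of ignorance alone costs a constant factor, while the two together cost $\Theta(\log T/\log\log T)$. With $O(\log T)$ queries per round, they cost only a constant factor together.

Several questions remain open. A constant price needs extra queries in a constant fraction of the rounds, and we do not know whether two queries per round suffice. Our algorithms with the optimal price maintain polynomially many sub-experts, and it would be useful to reduce this number without the loss in Remark 4. Finally, the lower bounds apply to the composite setting of Zhang et al. (2025) by taking a zero regularizer, but we have not extended the upper bounds to general regularizers.
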